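# Beyond Orbits: Exponential Lower Bounds for Lumping Gibbs Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

An orbital Markov chain follows each Gibbs step by resampling the state uniformly from its orbit. The blocks of any probability-preserving lumping can replace the orbits, and the coarsest such lumping gives the fastest chain of this kind. We prove three unconditional results on how closely deterministic algorithms can approach it. First, deciding whether two states share a block of the coarsest lumping is EXPTIME-complete and takes time $2^{\Theta(N)}$ on $N$ variables. This holds for independent sets of bounded-bandwidth graphs, with blocks that preserve set size, and for strictly positive factor graphs of bounded bandwidth. Second, every lumping algorithm for independent sets that runs in time $2^{o(N)}$ yields exponential mixing time on an infinite family of dense graphs where the coarsest lumping mixes in $O(N^3)$ steps. Third, every polynomial-time lumping algorithm is beaten by the same margin, on an infinite family, by another polynomial-time one that never mixes more slowly.

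## 1 Introduction

A Gibbs sampler can spend exponential time travelling between regions of the state space that look alike. Niepert [22] proposed to skip such journeys by computing the automorphism group of the model and moving, after every step, to a uniformly random state of the current orbit. His main case study is the insert/delete chain for independent sets. In closing, he compares the method with *lumping*. The standard procedure for the coarsest lumping takes time exponential in the number of variables, and he presents orbits as a way to obtain the benefits of lumping without this cost.

The comparison raises a quantitative question. The orbit partition is one lumping among many, and every coarser lumping gives a sampler that mixes at least as fast. As we shall see, it can be exponentially faster. One may therefore hope for a better notion of symmetry that is still efficiently detectable and recovers all the speed-up that lumping offers. The obstacle cited in [22], the #P-completeness of counting orbits [15], does not exclude this, because a sampler never has to count its blocks.

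We show that no deterministic algorithm fulfils this hope, without using any complexity assumption. Deciding whether two given states can be lumped already takes exponential time, so the exhaustive procedure is optimal up to the constant in the exponent. This is true on models of bounded bandwidth, where exact inference is easy. For independent sets, the loss also shows in the mixing time: every subexponential-time lumping algorithm gives an exponentially slow chain on infinitely many graphs where the coarsest lumping gives a rapid one. Finally, there is no best polynomial-time algorithm, since each can be improved exponentially on an infinite family.

The difficulty is that we cannot design the dynamics. The insert/delete chain is reversible, it may delete any vertex at any time, and on a graph of bounded degree it acts in many places at once. Its states cannot reliably hold a computation. We instead place the computation in the *parity information that distinguishes two states*, and we show that local conflicts suffice to keep this information consistent.

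## 2 Background and Related Work

We collect the facts on Markov chains and exponential time that the proofs use, and then discuss earlier work.

### 2.1 Gibbs Samplers and Mixing

Let $G$ be a graph with $N$ vertices, let $\mathcal I(G)$ be its family of independent sets, and fix $\lambda>0$. Put $Z_G=\sum_{X\in\mathcal I(G)}\lambda^{|X|}$ and $\pi(X)=\lambda^{|X|}/Z_G$. The *insert/delete chain* [13] makes each possible insertion of a vertex with probability $\lambda/((1+\lambda)N)$ and each deletion with probability $1/((1+\lambda)N)$, and otherwise stays put. It is the random-scan Gibbs sampler for $\pi$. We also consider this sampler for *positive models*, that is, factor graphs on binary variables with strictly positive tables. In both cases the transition matrix $P$ is reversible and, being an average of orthogonal projections, has nonnegative eigenvalues.

A graph on $\{1,\dots,N\}$ has *bandwidth* at most $b$ if adjacent vertices differ by at most $b$. Its degrees are then at most $2b$.

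We write $\tau$ for the worst-case number of steps needed to reach total variation distance $1/4$. The following bounds hold for an ergodic reversible chain $P$ with spectral gap $g$ [21, Chapters 7, 12, 13].

- **(M1)** If $0<\pi(A)\le 1/2$, then $\tau\ge \pi(A)\big/\big(4\sum_{X\in A,\,Y\notin A}\pi(X)P(X,Y)\big)$.
- **(M2)** If all eigenvalues are nonnegative, then $\tau\le\lceil g^{-1}\ln(4/\min_X\pi(X))\rceil$.
- **(M3)** Join each ordered pair $(X,Y)$ by a path of at most $D$ transitions. If the pairs using any transition $(W,W')$ satisfy $\sum\pi(X)\pi(Y)\le\rho\,\pi(W)P(W,W')$, then $g\ge 1/(\rho D)$.

### 2.2 Exponential Time

Time is measured on multitape Turing machines. Any polynomially related model changes only our constants. Every language in $\mathsf E=\mathsf{DTIME}(2^{O(n)})$ is accepted by an alternating Turing machine in linear space [9]. The class $\mathsf E$ contains a language not decidable in time $O(2^n)$, by the time hierarchy theorem [17], and an EXPTIME-complete language, by padding. We let $L\in\mathsf E$ be their disjoint union, which has both properties.

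### 2.3 Symmetry, Lumping and Refinement

Orbital chains have been extended to contextual and value symmetries [1, 2], approximate symmetries [25], jumps between orbits [18], and general partitions [11]. Bandeira, Chen and Rödder [5] bound the spectral gaps of chains that commute with orbit averaging. Commutation is also the property that defines our setting. Several of the other extensions give it up, and our lower bounds do not apply to those.

The coarsest lumping of an explicitly listed chain can be computed efficiently [12], and the corresponding equivalence problem is P-complete [10]. Bisimilarity is EXPTIME-complete for succinct systems such as safe Petri nets and products of automata [19, 20]. Those reductions prescribe directed transitions, which a Gibbs sampler does not allow.

The closest lower bounds concern the Weisfeiler–Leman algorithm. Its equivalence problem with variable dimension was recently proved EXPTIME-complete [23, 26], with unconditional time bounds $N^{\Omega(k)}$ in dimension $k$ [24] and $2^{\Omega(N^{1/5})}$ in terms of graph order [26]. These results concern a different equivalence, defined on ordered tuples of vertices. We work with unordered sets of unrestricted size and obtain an exponent linear in $N$. We know of no earlier such bound for lumping a Gibbs sampler.

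Several of our ingredients are borrowed. Hiding parity from refinement goes back to Cai, Fürer and Immerman [8]; see also [3]. One-way gadgets built from parity gates are due to Grohe [16]. Berkholz [7] proved EXPTIME-completeness for derivations of restricted width. Our graph of partial assignments adapts that of Feige et al. [14], and our canonical paths adapt the cut-width argument of [6].

## 3 Markov Chains on Lumpings

Two states are *neighbors* if they differ in one variable. The *weight* of an independent set is its size, and the weight of a state of a positive model is the product of its factors. A *lumping* is a partition $\mathcal B$ of the states such that states in one block have the same weight and the same number of neighbors in every block. Let $K_{\mathcal B}$ replace a state by a uniformly random state of its block. We study the chain
$$M_{\mathcal B}=PK_{\mathcal B}$$
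and denote its mixing time by $\tau_{\mathcal B}$. The orbits of $\mathrm{Aut}(G)$ on $\mathcal I(G)$ form a lumping, and for this lumping $M_{\mathcal B}$ is the orbital insert/delete chain of [22].

**Lemma 3.1.** *If $\mathcal B$ is a lumping, then $K_{\mathcal B}$ commutes with $P$, and $M_{\mathcal B}$ is reversible and converges to $\pi$. Passing to a coarser lumping does not increase the mixing time. For positive models, and for independent sets with $\lambda\neq1$, every partition whose kernel commutes with $P$ is a lumping.*

*Proof.* For a lumping, $K=K_{\mathcal B}$ is the orthogonal projection of $L^2(\pi)$ onto the functions constant on blocks. The self-adjoint operator $P$ preserves this space, so $PK=KP$. Hence $M_{\mathcal B}$ is self-adjoint and $M_{\mathcal B}^t=P^tK$ for $t\ge1$. The kernel $K'$ of a coarser lumping satisfies $P^tK'=(P^tK)K'$, and applying $K'$ cannot increase the distance to $\pi$.

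Conversely, $PK=KP$ makes $\pi K$ stationary for $P$. Thus $\pi K=\pi$, and weights are constant on blocks. Moreover, $P$ preserves the functions constant on blocks, which gives the condition on neighbors. ∎

Color the states by weight, and repeatedly separate states that have different numbers of neighbors of some color. This *refinement* never splits a block of a lumping, so it ends in the coarsest lumping. We write $\tau_*$ for the mixing time of that lumping. We write $X\approx Y$ if refinement never separates $X$ and $Y$. For states of two different models, we refine their disjoint union.

A *correspondence* is a relation in which related states have equal weight and admit a bijection between their neighbors that pairs related states. The relation $\approx$ is a correspondence. By induction on the rounds of refinement, it contains every other one.

**Example 3.2.** Let $G_0$ consist of $r\ge2$ disjoint copies of the complement of an 8-cycle. Let $G_1$ consist of $r$ disjoint copies of the complement of two disjoint 4-cycles. Form $H$ by joining every vertex of $G_0$ to every vertex of $G_1$. In a copy of either kind, an independent set has at most two vertices, with eight choices for the first and then two for the second. Recording how many copies contain one vertex and how many contain two is therefore a lumping of $H$. No automorphism exchanges the two sides. By Lemma 5.1 below, the orbital chain needs $2^{\Omega(N)}$ steps, while this lumping needs $O(N^3)$.

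Orbits can thus miss an exponential speed-up. Our first theorem gives the cost of missing nothing.

**Theorem 3.3.** *There are constants $b$ and $c>0$ such that each of the following problems is EXPTIME-complete, is solvable in time $2^{O(N)}$, and is not solvable deterministically in time $O(2^{cN})$.*

*(a) Given a connected $N$-vertex graph of bandwidth at most $b$ and two vertices $u,v$, decide whether $\{u\}\approx\{v\}$.*

*(b) Given two states $\omega,\omega'$ of a positive model on $N$ variables, decide whether $\omega\approx\omega'$. Here the model has at most $bN$ factors, each confined to $b$ consecutive variables and with integer entries at most $N^b$.*

An algorithm might miss the coarsest lumping and still find one that mixes almost as fast. To address this, define a *lumping scheme* $\mathcal S$ to be a deterministic algorithm that specifies a lumping $\mathcal S(G)$ of $\mathcal I(G)$ for every graph $G$. On input $(G,X,Y)$, it only has to decide whether $X$ and $Y$ share a block. Orbits give a scheme running in quasi-polynomial time [4].

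**Theorem 3.4.** *There is a constant $c>0$ with the following property. For every lumping scheme $\mathcal S$ running in time $O(2^{cN})$, there is an infinite family of graphs $H$ on which, for every fixed $\lambda>0$,*
$$\tau_{\mathcal S(H)}=2^{\Omega(N)}\qquad\text{and}\qquad\tau_*=O(N^3).$$

The faster chain in this theorem may be expensive to run. In the next theorem it is not.

**Theorem 3.5.** *For every polynomial-time lumping scheme $\mathcal S$, there is a polynomial-time lumping scheme $\mathcal S'$ that is at least as coarse as $\mathcal S$ on every graph and has the following property. On an infinite family of graphs $H$, for every fixed $\lambda>0$,*
$$\tau_{\mathcal S(H)}=2^{\Omega(N)}\qquad\text{and}\qquad\tau_{\mathcal S'(H)}=O(N^3),$$
*and the blocks of $\mathcal S'(H)$ can be sampled uniformly in expected polynomial time.*

## 4 Parity Systems in Graphical Models

A *parity system* $\Pi$ consists of unknowns over $\mathbb F_2$, a graph of *conflicts* between unknowns, and a list of linear equations. A *face* is a set of unknowns containing no conflict. We write an equation as a pair $(a,\beta)$ of a linear form and a right-hand side. The support of each listed form must be a nonempty face.

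Two forms are *compatible* if the union of their supports is a face. The *derivable* equations are generated from $(0,0)$ and the listed equations by adding two equations whose forms are compatible. The system is *refutable* if $(0,1)$ is derivable. We write $\Pi^0$ for the system with all right-hand sides set to zero.

**Example 4.1.** Take the equations $s_1+s_2=0$, $s_2+s_3=0$, $s_3+s_4=0$ and $s_4+s_1=1$, with conflicts $\{s_1,s_3\}$ and $\{s_2,s_4\}$. There is no solution. Yet no two of the equations are compatible, so the system is not refutable.

The next theorem is the core of the paper. It is proved in Appendix A.

**Theorem 4.2.** *For a word $x$ of length $n\geq 1$, one can construct in polynomial time a parity system $\Pi_x$ with $\Theta(n)$ ordered unknowns and distinct equations, in which every conflict and every equation lies within $O(1)$ consecutive unknowns. Its only inhomogeneous equation is $\gamma=1$, for a single unknown $\gamma$, and:*

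*(a) if $x\in L$, then $\gamma=0$ is derivable from the homogeneous equations;*

*(b) if $x\notin L$, then $\Pi_x$ is not refutable.*

Call an assignment to a face $U$ *admissible* if it satisfies every derivable equation supported in $U$.

**Lemma 4.3.** *If $U\subseteq U'$ are faces, every admissible assignment to $U$ extends to an admissible assignment to $U'$.*

*Proof.* If an admissible assignment exists, then $(0,1)$ is not derivable. The derivable equations supported in $U'$ are closed under addition, so they define a linear functional on a subspace $W\subseteq\mathbb F_2^{U'}$. The assignment is a functional on $\mathbb F_2^U$ that agrees with it on $W\cap\mathbb F_2^U$. The two have a common extension. ∎

### 4.1 Independent Sets

We turn $\Pi$ into a graph $G_m(\Pi)$. There is one *scope* for each unknown, supported on that unknown, and one for each listed equation, with the support of that equation. The vertices of a scope are the assignments to its support that satisfy its equation, if it has one. Two such vertices are adjacent if they disagree on an unknown or if the union of their supports is not a face. Each scope is thus a nonempty clique.

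List the scopes as $S_1,\dots,S_R$ in order of their first unknowns. Add a path $p_0,\dots,p_R$, attach a leaf to each $p_j$, and join $p_j$ to all vertices of $S_j$ for $j\ge1$. Finally, add $m$ isolated vertices. For the systems of Theorem 4.2, the result has $m+\Theta(n)$ vertices and bounded bandwidth.

For the analysis, we *label* a scope vertex by its scope, a path vertex or leaf by its own name, and all isolated vertices by one common label. Every label occurs equally often in $G_m(\Pi^0)$ and $G_m(\Pi)$. The scope vertices of an independent set $X$ define an assignment $\sigma_X$ to a face $U_X$, and this face depends only on their labels.

**Lemma 4.4.** *Let $X\in\mathcal I(G_m(\Pi^0))$ and $Y\in\mathcal I(G_m(\Pi))$. Then $X\approx Y$ if and only if $X$ and $Y$ have the same multiset of labels and $\sigma_X+\sigma_Y$ is admissible for $\Pi$.*

*Proof. Sufficiency.* We show that the stated relation is a correspondence. Match deletions by label, noting that restrictions of admissible assignments are admissible. Do the same for insertions of path vertices, leaves and isolated vertices, whose availability depends only on labels.

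A vertex of $S_j$ can be inserted only if the labels $S_j$ and $p_j$ are absent and $U'=U_X\cup\operatorname{supp}S_j$ is a face. These conditions are the same for $X$ and $Y$. When they hold, the insertions correspond to those extensions of the current assignment to $U'$ that satisfy the equation of $S_j$, if any. By Lemma 4.3, extend $\sigma_X+\sigma_Y$ to an admissible $\delta$ on $U'$. Adding $\delta$ is a bijection from the extensions for $X$ to those for $Y$, and it pairs related sets.

*Necessity of equal labels.* Let $[v]$ be the $\approx$-class of $\{v\}$. Equivalent sets have the same multiset of classes $[v]$. This follows by induction on their size $k\ge2$, since their $k$ deletions together contain each element $k-1$ times.

Suppose $[u]=[v]$. Matching the insertions into $\{u\}$ and $\{v\}$ then gives a class-preserving bijection between the non-neighbors of $u$ and those of $v$. Call a set of labels *visible* if $[v]$ determines whether the label of $v$ belongs to it. Since label multiplicities agree in the two graphs, $[v]$ determines how many vertices adjacent to $v$ have labels in a given visible set.

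In particular, $[v]$ determines the degree of $v$. Every scope vertex has degree at least two, being adjacent to its path vertex and to a single-unknown vertex that disagrees with it. So the isolated vertices are visible, and so is the set of leaves. The set of path vertices is visible next, as the vertices adjacent to leaves. Among these, only $p_0$ has degree two. Then $p_1,p_2,\dots$ are visible in turn, and with them each leaf and each scope. Hence equivalent sets have the same labels.

*Necessity of admissibility.* We prove, by induction on the derivation of $(a,\beta)$, that
$$a\cdot(\sigma_X+\sigma_Y)=\beta\quad\text{whenever }X\approx Y\text{ and }\operatorname{supp}a\subseteq U_X.\tag{1}$$
First simplify $X$. Delete its path vertices, insert the missing single-unknown vertices for $\operatorname{supp}a$, and delete everything other than the single-unknown vertices for $\operatorname{supp}a$. Match each move in $Y$. Matched moves have equal labels, and $\operatorname{supp}a$ stays covered throughout, so the left side of (1) does not change.

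Suppose $(a,\beta)$ is listed. A vertex of its scope can now be inserted into $X$ exactly when $a\cdot\sigma_X=0$, and into $Y$ exactly when $a\cdot\sigma_Y=\beta$. Both insertions or neither must be possible, which gives (1). Suppose instead that $(a,\beta)$ is the sum of earlier equations with compatible forms $a',a''$. Insert single-unknown vertices until the face $\operatorname{supp}a'\cup\operatorname{supp}a''$ is covered, match these moves, and add the two instances of (1). The equation $(0,0)$ is trivial. ∎

In particular, the empty sets of $G_m(\Pi^0)$ and $G_m(\Pi)$ are equivalent exactly when $\Pi$ is not refutable.

*Proof of Theorem 3.3(a).* Refinement gives the upper bound. For the lower bound, let $\Pi'_x$ be $\Pi_x$ without the equation $\gamma=1$. By Theorem 4.2, $\gamma=0$ is derivable in this homogeneous system if and only if $x\in L$. Take $m=0$, and let $u,v$ be the two vertices of the scope of $\gamma$ in the connected graph $G_0(\Pi'_x)$. By Lemma 4.4, $\{u\}\approx\{v\}$ if and only if $x\notin L$. This proves EXPTIME-hardness. Since $N=O(n)$, an algorithm with running time $O(2^{cN})$ and $c$ small would decide $L$ in time $O(2^n)$. ∎

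### 4.2 Positive Models

Without hard constraints, we enforce a conflict by making its two unknowns compete for a pair of variables.

*Proof of Theorem 3.3(b).* Start from $\Pi'_x$. Create a *lock* for each conflict $\{s,s'\}$, and a private lock $\{s,\bot\}$ for each unknown $s$. A lock has two variables $y,z\in\{\pm1\}$. Its first member *holds* it if $y=z$, and its second member holds it otherwise. An unknown is *active* if it holds all its locks, so the active unknowns form a face. For an active $s$, define $\sigma_\omega(s)\in\mathbb F_2$ by letting $(-1)^{\sigma_\omega(s)}$ be the product of the variables $y$ of its locks.

Give each lock and each equation a factor with its own prime $q$. A lock factor equals $q$ if $y=z$ and $1$ otherwise. An equation factor equals $1$ unless its whole support is active. In that case it equals $q$ if the equation holds and $q^2$ if it fails. With the first $O(n)$ primes and the locks ordered along the unknowns, the model meets the restrictions of the theorem and has $N=\Theta(n)$. Two states have equal weight exactly when all their factors agree.

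We claim that $\omega\approx\omega'$ if and only if all locks have the same holders and $\sigma_\omega+\sigma_{\omega'}$ is admissible.

States so related have equal weight. The two possible flips at a lock both pass it from its holder $s$ to the other member $s'$, and they produce the two values of $y$. Afterwards $s$ is inactive, and unknowns other than $s,s'$ are unaffected. If $s'$ becomes active, the two flips give it its two values, and Lemma 4.3 matches the flips in $\omega$ with those in $\omega'$. Otherwise either matching works. So the relation is a correspondence.

Conversely, equivalent states have the same holders, and the equation factors give (1) for listed equations. For a sum of compatible forms $a',a''$, use matched flips to give every unknown of the face $\operatorname{supp}a'\cup\operatorname{supp}a''$ all its locks. This does not touch the locks of those unknowns in the face that are already active. Thus (1) follows by the same induction as before.

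Now choose $\omega$ in which only $\gamma$ is active, which the private locks make possible. Obtain $\omega'$ by negating both variables of the private lock of $\gamma$. Then $\omega\approx\omega'$ if and only if $x\notin L$, and we conclude as in part (a). ∎

## 5 Mixing Time of Chains on Lumpings

Let $G_0$ and $G_1$ each have $N/2$ vertices. Their *join* $H$ is their disjoint union together with all edges between them. Every nonempty independent set of $H$ lies on one side. Call a lumping of $H$ *crossing* if some block contains nonempty sets from both sides. Call it *balanced* if every block other than $\{\emptyset\}$ contains equally many sets from each side. The following lemma is proved in Appendix B.

**Lemma 5.1.** *Let $G_0,G_1$ have bandwidth at most $b$, and let $\mathcal B$ be a lumping of their join.*

*(a) If $\mathcal B$ is not crossing, then $\tau_{\mathcal B}\ge(\min(Z_{G_0},Z_{G_1})-1)/4$.*

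*(b) If $\mathcal B$ is balanced, then $\tau_{\mathcal B}=O_{b,\lambda}(N^3)$.*

*(c) If the empty sets of $G_0$ and $G_1$ are equivalent, then the coarsest lumping of the join is balanced.*

*(d) If $G_0$ has an isolated vertex and $\mathcal B$ is crossing, then these empty sets are equivalent, and some block of $\mathcal B$ contains a singleton from each side.*

For $m\ge1$, let $H_{x,m}$ be the join of $G_m(\Pi_x^0)$ and $G_m(\Pi_x)$. It has $N=2m+\Theta(n)$ vertices. Theorem 4.2 and Lemmas 4.4 and 5.1 give three facts:

1. If $x\in L$, no lumping of $H_{x,m}$ is crossing.
2. If $x\notin L$, then $\tau_*=O(N^3)$.
3. Every non-crossing lumping has mixing time at least $((1+\lambda)^m-1)/4$.

*Proof of Theorem 3.4.* Take $m=n$, so that $m=\Theta(N)$. Consider the following test for $L$. Run $\mathcal S$ on all pairs of singletons from opposite sides of $H_{x,m}$, and accept $x$ if no pair shares a block. By Lemma 5.1(d), the test accepts exactly when $\mathcal S(H_{x,m})$ is not crossing. For a sufficiently small absolute constant $c$, it runs in time $O(2^n)$.

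By fact 1, the test accepts every $x\in L$. If it accepted only finitely many other words, a finite table would turn it into an $O(2^n)$ algorithm for $L$. So it accepts infinitely many $x\notin L$. For these words, facts 2 and 3 give the two bounds. ∎

*Proof of Theorem 3.5.* For a polynomial-time scheme, the same test takes time $O((nN)^k)$ for some integer $k\ge1$. Take $m=2^{\lfloor n/(2k)\rfloor}$. The test then takes time $2^{n/2}n^{O(1)}$, so it again accepts infinitely many $x\notin L$. Since $m=(1/2-o(1))N$, these words give $\tau_{\mathcal S(H)}=2^{\Omega(N)}$ and $\tau_*=O(N^3)$.

Let $\mathcal S'$ use the coarsest lumping on all graphs $H_{x,m}$ with this choice of $m$, and agree with $\mathcal S$ elsewhere. It is at least as coarse as $\mathcal S$ on every graph. It can recognize the graphs $H_{x,m}$, with their given vertex numbering, by trying all words of the relevant lengths $n=O(\log N)$.

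It remains to compute their coarsest lumpings. The group permuting the $m$ added vertices within each side has at most $2(m+1)2^{O(n)}=N^{O(1)}$ orbits on independent sets. These orbits form a lumping whose neighbor counts are easy to compute. Refinement can therefore be run on the orbits in polynomial time. To sample from a resulting block, choose one of its orbits with probability proportional to its size, which is a binomial coefficient. Then choose a uniformly random subset of the added vertices of the required size. ∎

## 6 Discussion

Our results concern lumping as a method. Sampling from the hard instances is itself easy, by dynamic programming along the vertex order, applied to each side in the case of a join. On models of bounded bandwidth, deciding which states can be lumped is therefore provably harder than exact inference.

The lower bounds are unconditional for deterministic algorithms. The test in Section 5 can also be carried out by sampling from the blocks of all singletons. Hence the conclusion of Theorem 3.4 holds for every family of lumpings whose blocks can be sampled in randomized polynomial time, unless $\mathsf{BPP}=\mathsf{EXPTIME}$.

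Two restrictions remain. The graphs in Theorem 3.3(a) have bounded degree, but the joins in Theorems 3.4 and 3.5 are dense, and we do not prove those two theorems for bounded degree. Also, the factors in Theorem 3.3(b) have bounded arity but are not pairwise.

The pairwise positive case may behave differently. Give each vertex set $S$ of a graph the weight $2^{|S|}3^{-e(S)}$, where $e(S)$ counts the edges inside $S$. Equivalent sets of size at most two induce isomorphic graphs. Matching deletions shows inductively that, if the graph reconstruction conjecture holds, the same is true at every size. Matching insertions then shows that two graphs with a pair of equivalent states are isomorphic. Finding equivalent but non-isomorphic models of this kind, as in Example 3.2, would thus refute that conjecture.

## A Proof of Theorem 4.2

We express $L$ by reversible inference rules on words, and then encode each word as a linear form that a moving head rewrites cell by cell. The main work is to show that equations applied in distant places derive nothing unintended.

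### A.1 A Reversible Network

Take an alternating linear-space machine for $L$. By the usual normalizations, it has a circular tape of $n+1$ cells over a fixed alphabet $\Sigma$, initially holding an end marker and $x$. It starts on the marker, moves at every step, has two transitions at each universal branching, and blanks the tape before accepting.

Write a configuration as $A(w)$. Here the *predicate* $A$ records the state and the scanned symbol, and $w\in\Sigma^n$ lists the other cells clockwise from the head. For given old and new predicates, a transition changes $w$ by a *shift*
$$w_1\cdots w_{n-1}c_1\ \longmapsto\ c_0w_1\cdots w_{n-1}\qquad(c_0,c_1\in\Sigma\text{ fixed})$$
or by the inverse of one. These maps are partial injections. The accepting configurations form the least set that contains $A_{\rm acc}(\square^n)$ and is closed under a fixed finite list of rules
$$A(f(w))\wedge B(f'(w))\ \Rightarrow\ C(w),\tag{2}$$
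where $f,f'$ are shifts or inverse shifts. An existential transition uses the same premise twice, and an undefined premise is false. We have $x\in L$ if and only if $A_{\rm start}(x)$ is accepting.

A *station* $j$ has three *ports* $j^1,j^2,j^3$. A *fact* is a pair of a port and a word in $\Sigma^n$. A *link* leads from a port $p$ to a port $p'$ of a different station, and carries a map $f$ that is a shift or the identity. An inverse shift is represented by reversing the link. A set of facts is *closed* if:

- for each link and each $w\in\operatorname{dom}f$, it contains both or neither of $(p,w)$ and $(p',f(w))$;
- for no station $j$ and word $w$ does it contain exactly two of $(j^1,w),(j^2,w),(j^3,w)$.

Make one station for each predicate. A *diode on $(A,f)$* is a new station $D$ with two links that tie $(D^1,w)$ and $(D^2,w)$ to $(A^1,f(w))$. For each rule (2), add a diode $D$ on $(A,f)$, a diode $E$ on $(B,f')$, and a station $T$. Add identity links from $D^3$ to $T^1$, from $E^3$ to $T^2$, and from $T^3$ to $C^1$. Finally, add a diode $O$ on $(A_{\rm start},\mathrm{id})$. This network has constant size. Put
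$$\varphi_0=(A_{\rm acc}^1,\square^n),\qquad\varphi_1=(O^3,x).$$

Closed sets respect the rules (2). So if $x\in L$, every closed set containing $\varphi_0$ contains $\varphi_1$.

If $x\notin L$, we define a closed set $F$ as follows. Include $(A^1,w)$ when $A(w)$ is accepting. For each rule (2) and word $w$, let $\xi,\eta,\zeta$ be the truth values of its two premises and its conclusion. Include $w$ at a port when the following condition holds.

| Ports | Condition |
|---|---|
| $D^1,D^2$ | $\xi$ |
| $E^1,E^2$ | $\eta$ |
| $D^3,T^1$ | $\xi\vee(\eta\wedge\zeta)$ |
| $E^3,T^2$ | $\eta\vee(\xi\wedge\zeta)$ |
| $T^3$ | $\zeta$ |
| $O^1,O^2,O^3$ | $A_{\rm start}(w)$ is accepting |

The conditions for links, diodes and predicate stations are immediate. At $T$, the first two ports agree if $\zeta$ is true. If $\zeta$ is false, at most one port is included, because $\xi\wedge\eta$ implies $\zeta$.

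Last, add $\varphi_1$ to $F$. The set stays closed, since $O^3$ has no link and $F$ contains neither $(O^1,x)$ nor $(O^2,x)$.

### A.2 The System

The unknowns are grouped into *sites* of one or two unknowns. A conflict between two sites means a conflict between each unknown of one and each unknown of the other. For a two-unknown site $s$, let $s^1,s^2,s^3$ be its three nonzero forms, so that $s^1+s^2+s^3=0$.

For each station $j$, each $1\le i\le n$ and each $u\in\Sigma$, there is a two-unknown *tape site* $t(j,i,u)$. It lies in *cell* $i$ on *track* $j$. All other sites are *heads*, and each has a *position* in $\{0,\dots,n\}$. Station $j$ has a two-unknown head $h(j)$ at position $0$. The remaining heads, introduced below, have one unknown each, and their position is their index $i$.

Let $e$ be a link from $j^k$ to $j'^{\,k'}$. Its map is computed by a left-to-right sweep with a carry that starts as $c_0$ and must end as $c_1$. Reading $u$ with carry $c$ gives a new carry $c'$ and an output $u'$. For a shift, $(c',u')=(u,c)$. For the identity, $(c',u')=(c,u)$ and $c_0=c_1=\square$. In both cases $(c,u)\mapsto(c',u')$ is a bijection.

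Introduce heads $h(e,i,c)$ for $0\le i\le n$, and heads $r(e,i,c,u)$ and $r'(e,i,c,u)$ for $1\le i\le n$. The following forms, for all $c,u\in\Sigma$ and $1\le i\le n$, are called *steps*:
$$\begin{aligned}
&\text{(S1)}\quad h(j)^k+h(e,0,c_0),\\
&\text{(S2)}\quad h(e,i-1,c)+t(j,i,u)^k+r(e,i,c,u),\\
&\text{(S3)}\quad r(e,i,c,u)+r'(e,i,c,u),\\
&\text{(S4)}\quad r'(e,i,c,u)+t(j',i,u')^{k'}+h(e,i,c'),\\
&\text{(S5)}\quad h(e,n,c_1)+h(j')^{k'}.
\end{aligned}$$
For $\beta\in\{0,1\}$, write $\varphi_\beta=(j^k,y)$. Introduce heads $g(\beta,i)$ for $0\le i\le n$, and the further steps
$$\begin{aligned}
&\text{(S6)}\quad g(\beta,i-1)+t(j,i,y_i)^k+g(\beta,i)\qquad(1\le i\le n),\\
&\text{(S7)}\quad g(\beta,n)+h(j)^k.
\end{aligned}$$
The equations of $\Pi_x$ say that every step equals $0$, that $g(0,0)=0$, and that $\gamma:=g(1,0)=1$.

The two heads of a step are *partners*. A pair of partners belongs to only one step, their positions differ by at most one modulo $n$, and the graph of partners has no triangle. Two heads are *near* if their positions are at distance at most two modulo $n$. In (S2), (S4) and (S6), the head $r$, $r'$ and $g(\beta,i)$, respectively, *guards* the tape site of the step. The conflicts are as follows.

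- **(C1)** Distinct tape sites of the same cell conflict.
- **(C2)** Distinct near heads conflict unless they are partners.
- **(C3)** A guard at position $i$ conflicts with every tape site of cell $i$ except the one it guards.
- **(C4)** The head $g(\beta,i)$ conflicts with every tape site of cell $i+2$, if $i+2\le n$.

Every step is supported on a face. There are $O(1)$ unknowns for each position or cell, and every conflict and step spans distance at most two modulo $n$. Ordering the residues as $0,1,-1,2,-2,\dots$ gives the required order of the unknowns.

**Claim 1.** *In a face, each head is near at most one other head, which is then its partner.*

Near heads in a face are partners by (C2). Two partners of one head are near each other and are not partners, so they conflict. This proves the claim. The heads in a face thus split into *clusters* of one head or two partners, and distinct steps supported in a face have disjoint heads.

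**Claim 2.** *A site that conflicts with the tape site of a step also conflicts with a head of that step.*

Let the tape site lie in cell $i$. A conflicting tape site conflicts with the guard by (C3). A conflicting head has position $i$ or $i-2$, so it is near both heads of the step. It is neither of them, because the step is supported on a face, and it cannot be a partner of both. So (C2) applies.

### A.3 Lines and Moves

For a word $w$ and a set $I$ of cells, put $t(j^k,w,I)=\sum_{l\in I}t(j,l,w_l)^k$. A *line* is a form supported on a face that has one of the following shapes, with $w$ arbitrary.

- A *station line* is $h(j)^k+t(j^k,w,[1,n])$. We identify it with the fact $(j^k,w)$.
- A *link line*, for a link $e$ from $p$ to $p'$, is either
$$h(e,i,c)+t(p',w,[1,i])+t(p,w,[i+1,n])$$
or, with $z$ equal to $r(e,i,c,u)$ or $r'(e,i,c,u)$,
$$z+t(p',w,[1,i-1])+t(p,w,[i+1,n]).$$
- A *terminal line* is $g(\beta,i)+t(p,w,[1,i])$, where $p$ is the port of $\varphi_\beta$.

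Suppose a step $\alpha$ contains the head term of a line $\ell$, including its superscript, and is compatible with $\ell$. Then $\ell+\alpha$ is again a line. Indeed, the head is replaced by its partner. If $\alpha$ has a tape term in a cell that $\ell$ occupies, then (C1) forces the two terms onto the same site. Their superscripts agree by inspection, so they cancel. If that cell is empty, the term fills it.

We call the passage from $\ell$ to $\ell+\alpha$ a *move*. Moves are reversible. A move is *forward* if it replaces the first head displayed in (S1)–(S7) by the second, and *backward* otherwise.

A link line or terminal line has at most one forward and one backward move. For $h(e,i,c)$, this holds because compatibility fixes the tape symbol and the carry update is bijective. For the other heads it is immediate. Hence a simple path of moves between two station lines, with no station line inside it, is a complete sweep between $(p,w)$ and $(p',f(w))$ for some link. Conversely, that sweep exists for every $w\in\operatorname{dom}f$. Steps (S6) and (S7) also connect the line $g(\beta,0)$ to $\varphi_\beta$.

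*Proof of (a).* Consider the facts whose lines are derivable from the homogeneous equations. They include $\varphi_0$. They form a closed set, because moves are derivation steps, and because the three lines of a station and word are compatible and sum to zero. If $x\in L$, they therefore include $\varphi_1$. Moving backward from $\varphi_1$ derives $\gamma=0$. ∎

### A.4 No Contradiction Is Derivable When $x\notin L$

The conflicts are local, but they impose a global restriction on lines.

**Claim 3.** *The heads of two compatible lines are near.*

The *left track* and *right track* of a line are the tracks it uses in the cells before and after its head position. For a link line these tracks differ.

Suppose $\ell,\ell'$ are compatible and have head positions $i,i'$ with $3\le i'-i\le n-3$. Then $\ell'$ is not a station line, and it occupies cell $i+2$ on its left track. By (C4), $\ell$ is not terminal, so it occupies that cell too. By (C1), the right track of $\ell$ equals the left track of $\ell'$.

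If $i\ge2$, then $\ell$ is a link line, and cell $1$ shows that the two left tracks agree. So the two tracks of $\ell$ agree, a contradiction. If $i\le1$, then $i'+2\le n$, and $\ell$ occupies cell $i'+2$. By (C4), $\ell'$ is a link line, and that cell shows that the two right tracks agree. So the two tracks of $\ell'$ agree, again a contradiction. This proves the claim.

Now let $x\notin L$, and let $F$ be the closed set from Section A.1. A line is *good* if moves connect it to a fact of $F$. Its *sign* is $1$ if moves connect it to $\varphi_1$, and $0$ otherwise. By Section A.3, the good station lines are exactly the facts of $F$, and $\varphi_1$ is the only one of sign $1$.

The *good equations* are the pairs $(\ell,\operatorname{sign}\ell)$ for good lines $\ell$ and the pairs $(\alpha,0)$ for steps $\alpha$. They include all equations of $\Pi_x$. For any station and word, the equations of its good lines form a group together with $(0,0)$. Indeed, there are zero, one or three such lines, and if there are three, all have sign $0$.

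For a maximal face $U$, which is a union of sites, let $W_U$ be the span of the good equations supported in $U$.

**Claim 4.** *Every element of $W_U$ can be written as*
$$\Big(\ell+\sum_{\alpha\in J}\alpha,\ \operatorname{sign}\ell\Big).$$
*Here $\ell$ is a good line supported in $U$ or is zero, with sign $0$. The set $J$ consists of steps supported in $U$, and every head of a step in $J$ meets the support of the sum.*

By Claims 1 and 3, the heads of all lines supported in $U$ lie in one cluster. If there are such lines, choose a head $z$ of this cluster, taking the station head if it has one. If the cluster is a pair, its step $\alpha$ is supported in $U$, by Claim 2 and maximality. The head other than $z$ has a single unknown. So adding $\alpha$ turns any good line with that head into a good line with head $z$ and the same sign.

Thus $W_U$ is spanned by steps and by good lines with head $z$. By (C1), all these lines use the same tape sites. They therefore coincide, or else belong to a single station and word. In both cases, any sum of their equations is $(0,0)$ or the equation of a good line. This gives a representation of the stated shape.

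The steps in $J$ have disjoint heads. So a head of some $\alpha\in J$ can vanish from the sum only if $\alpha$ contains the head term of $\ell$. In that case, replace $\ell$ by $\ell+\alpha$ and remove $\alpha$ from $J$. The new head of $\ell$ belongs to no remaining step. This proves the claim.

*Proof of (b).* By Claim 4, no $W_U$ contains $(0,1)$: a zero form forces $J=\emptyset$ and then $\ell=0$. The union of the spaces $W_U$ contains $(0,0)$ and the listed equations. It remains to show that this union is closed under adding equations with compatible forms.

Let $a=\ell+\sum_{\alpha\in J}\alpha$ and $a'=\ell'+\sum_{\alpha\in J'}\alpha$ be compatible forms, written as in Claim 4. A site that is used by a summand of $a$ but is absent from $a$ must be the tape site of a step in $J$. The same holds for $a'$ and $J'$.

Suppose a site used by a summand of $a$ conflicts with a site used by a summand of $a'$. If the first is absent from $a$, Claim 2 replaces it by a conflicting head that is present in $a$. Then do the same for the second. This yields a conflict between the supports of $a$ and $a'$, which is impossible.

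All summands of $a$ and $a'$ are therefore supported in one maximal face $U''$, and the sum of the two equations lies in $W_{U''}$. Hence every derivable equation lies in some $W_U$, and $\Pi_x$ is not refutable. ∎

## B Proof of Lemma 5.1

**(a)** Let $A$ be the family of nonempty independent sets on one side $G_i$, chosen so that $\pi(A)\le1/2$. It is a union of blocks, so $M_{\mathcal B}$ leaves it only by a transition of $P$ to $\emptyset$. By reversibility, the stationary flow along these transitions is at most $\pi(\emptyset)$. Since $\pi(A)=(Z_{G_i}-1)\pi(\emptyset)$, the bound follows from (M1).

**(b)** We first show that the insert/delete chain of $G_0$, with stationary distribution $\pi_0$, has spectral gap $g_0=\Omega(N^{-2})$. Number its vertices $1,\dots,h$ in bandwidth order, where $h=N/2$. Route $X$ to $Y$ through the independent sets
$$W_i=(Y\cap[1,i-b])\cup(X\cap[i+1,h]),\qquad 0\le i\le h+b.$$
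To pass from $W_{i-1}$ to $W_i$, delete $i$ if it belongs to $X$, and then insert $i-b$ if it belongs to $Y$. The path has at most $N$ transitions.

A transition $(W,W')$ on such a path determines $i$. The set
$$\overline W=(X\cap[1,i-b])\cup(Y\cap[i+1,h])$$
is independent. The pair $(X,Y)$ is determined by $W$, $\overline W$, and the intersections of $X$ and $Y$ with $[i-b,i]$. Moreover, $|X|+|Y|$ differs from $|W|+|\overline W|$ by $O(b)$. Summing over $\overline W$ and the at most $4^{b+1}$ pairs of intersections shows that the pairs using the transition satisfy
$$\sum\pi_0(X)\pi_0(Y)=O_{b,\lambda}(\pi_0(W)).$$
Each transition has probability $\Omega_\lambda(1/N)$, so (M3) gives $g_0=\Omega_{b,\lambda}(N^{-2})$.

Now let $f$ be constant on the blocks of a balanced lumping. Let $\mu$ be its mean under $\pi_0$, and put $p=\pi(\mathcal I(G_0))$. Balance gives
$$\operatorname{Var}_\pi f\le\sum_{X\in\mathcal I(H)}\pi(X)(f(X)-\mu)^2\le 2p\operatorname{Var}_{\pi_0}f.$$
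Every insertion or deletion within $\mathcal I(G_0)$ has half the probability in $H$ that it has in $G_0$. The Dirichlet forms therefore satisfy
$$\mathcal E_H(f)\ge\frac p2\,\mathcal E_{G_0}(f)\ge\frac{g_0}{4}\operatorname{Var}_\pi f.$$
The operator $M_{\mathcal B}$ equals $P$ on functions constant on blocks and vanishes on their orthogonal complement. It thus has nonnegative eigenvalues and spectral gap at least $g_0/4$. Since $\min_X\pi(X)\ge2^{-O_\lambda(N)}$, (M2) gives $\tau_{\mathcal B}=O_{b,\lambda}(N^3)$.

**(c)** A nonempty independent set has the same neighbors in $\mathcal I(H)$ as on its own side. So the $\approx$-classes on $\mathcal I(G_0)$ and $\mathcal I(G_1)$, with the two empty sets identified, form a lumping of $H$. As the empty sets are equivalent, equally many insertion sequences lead from $\emptyset$ to a given class on the two sides. Every set of size $k$ is reached by exactly $k!$ such sequences. This lumping is therefore balanced, and so is every coarser one.

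**(d)** Relate nonempty sets $X\in\mathcal I(G_0)$ and $Y\in\mathcal I(G_1)$ when they share a block, and relate $\emptyset$ to $\emptyset$. The correspondence condition holds at all nonempty pairs. We must verify it at $(\emptyset,\emptyset)$.

Let $z$ be isolated in $G_0$. Starting from a related nonempty pair, insert $z$ into the first set if necessary and delete its other vertices. Matching these moves shows that $\{z\}$ shares a block with a singleton $\{z'\}$ of $G_1$.

All other vertices of $G_0$ can be inserted into $\{z\}$, and the two graphs have the same order. So there is a bijection $u\mapsto u'$ between their remaining vertices such that $\{z,u\}$ and $\{z',u'\}$ share a block. Comparing the two deletions from each of these sets shows that $\{u\}$ and $\{u'\}$ share a block. Together with $z\mapsto z'$, this is the required bijection at $(\emptyset,\emptyset)$. ∎
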